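# Learning Max-Plus Tree Series — Width Two versus Width Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the learning of weighted tree automata (wta) can be pushed beyond determinism over semifields whose addition is a maximum. The *width* of a wta is the largest number of states reached by a single tree. For fixed maximal rank, series of width two can be learned approximately, in polynomial time, from coefficient queries and random trees drawn from any distribution on trees of bounded size. This covers all sums of two deterministically recognizable series. The hypothesis is an efficiently evaluable program, and for strings it can be a weighted automaton. In contrast, if pseudorandom functions exist in NC¹, then sums of three deterministically recognizable series with weights in binary cannot be learned in polynomial time, either in this model or from a minimally adequate teacher. We also learn a minimal deterministic wta exactly from a teacher who hides all coefficients below a known constant, provided that no cycle of the target increases weights.

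## 1 Introduction

We give a learning algorithm for a class of nondeterministic max-plus tree automata, together with a conditional lower bound for the next larger class.

In Angluin's model [1], a *minimally adequate teacher* for a tree series $\psi$ answers coefficient queries and equivalence queries. Drewes and Vogler [8] used such a teacher to learn deterministic all-accepting wta over commutative semifields, and Maletti [15] extended their result to all deterministic wta. He points out that these automata make no essential use of addition. He also remarks that equivalence queries might in practice be replaced by a number of tests, but does not pursue this. We take up both points and ask how much addition a learner can cope with when its hypotheses are tested on random trees.

Over a field, addition is no obstacle, since all wta can be learned [11, 16]. For strings, the linear-algebraic method extends to principal ideal domains and number rings [12, 4]. The main semifields that are not fields, however, are the max-plus and Viterbi semifields, in which the sum selects the best run. Daviaud and Johnson [6] exhibit limits of Angluin's approach over semirings, and the algorithm of Ferreira, Batz and Silva [9] relies on an SMT solver. We know of no polynomial-time, distribution-free learner for a class of max-plus automata that goes beyond what can be encoded over a field.

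We measure nondeterminism by width. Deterministic wta have width one, and a sum of $k$ of them has width at most $k$. Width two already permits exponentially many runs, as well as series that no encoding makes recognizable over a field (Example 3). For fixed maximal rank we prove the following.

1. **Width two is learnable** (Theorem 9). Under any distribution on trees of size at most $s$, a polynomial-time learner with coefficient queries finds, with high probability, a program that returns the exact coefficient of all but an $\varepsilon$-fraction of the trees. The number of semifield operations is bounded independently of the weights. For strings the learner can return a weighted automaton (Proposition 10).
2. **A deterministic series plus a known constant is exactly learnable** from a minimally adequate teacher, provided that no cycle increases weights (Theorem 13). The returned automaton is minimal.
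3. **Width three is hard** if pseudorandom functions exist in NC¹ (Theorem 15). With weights in binary, this holds in both models and for arbitrary efficiently evaluable hypotheses. It holds even for a sum of three deterministic string series of which the learner knows two.

We do not settle whether all series of width two can be learned *exactly* in polynomial time.

The algorithm of [15] rests on a Myhill–Nerode congruence of finite index, which is not available here. Instead, the rows of the Hankel matrix lie on few tropical line segments in the sense of [7]. These segments can overlap, and the learner cannot tell which one a tree belongs to. The key step (Lemma 6) shows that it does not need to: four contexts per pair of segments ensure that every segment that fits yields the correct row.

Several ingredients come from earlier work. Gopalan, Klivans and Meka [10] used a linear order on prefixes to learn functions of halfspaces under the uniform distribution. Our sample bound is the compression argument of Littlestone and Warmuth [14]. The preference for heavy representatives in Sect. 6 parallels Ipate's use of short ones for cover automata [13]. The lower bound combines the repeated inputs of Pitt and Warmuth [18] with the idea of Angluin and Kharitonov [3] of making ill-formed queries uninformative.

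Sections 2 and 3 fix notation and introduce width. Section 4 contains the main algorithm, and Sect. 5 runs it on an example. Section 6 treats exact learning. Section 7 gives the running times and the lower bound.

## 2 Preliminaries

Let $\Sigma=(\Sigma_k)_{k\in\mathbb N}$ be a ranked alphabet. Its maximal rank $r\geq1$ is regarded as a constant. We write $T_\Sigma$ for the set of trees and $C_\Sigma$ for the set of contexts, that is, trees with exactly one hole $\Box$. Filling the hole of $c$ with $t$ gives $c[t]$. The size of a tree is its number of nodes, and leaves have height $0$. For $E\subseteq T_\Sigma$, let $\Sigma(E)=\{\sigma(e_1,\dots,e_k)\mid \sigma\in\Sigma_k,\ e_i\in E\}$. *Strings* are the trees in the case $r=1$.

A commutative semifield $(A,+,\cdot,0,1)$ is *selective* if $a+b\in\{a,b\}$ for all $a,b$. Putting $a\leq b$ if $a+b=b$ gives a linear order with least element $0$. Sums are maxima, and multiplication is monotone. Examples are the max-plus semifield $(\mathbb Z\cup\{-\infty\},\max,+,-\infty,0)$, its real and min-plus variants, and the Viterbi semifield $(\mathbb Q_{\geq0},\max,\cdot,0,1)$. From now on $A$ is selective.

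Let $C$ be a finite set. The *line* through $x,y\in A^C$ is $\langle x,y\rangle=\{ax+by\mid a,b\in A\}$, where $x=y$ is allowed. Put $(z:x)=\min\{z_c/x_c\mid x_c\neq0\}$, and $(z:0)=0$. A vector $z$ is a linear combination of $x_1,\dots,x_k$ if and only if

$$z=\sum_{i=1}^k (z:x_i)\,x_i. \tag{1}$$

Indeed, $z=\sum_i a_ix_i$ implies $a_ix_i\leq(z:x_i)x_i\leq z$ componentwise. Thus we can test membership in a line and find coefficients efficiently.

## 3 Weighted Tree Automaton

**Definition 1 (cf. [15, Definitions 1 and 3]).** A *wta* $M=(Q,\Sigma,A,F,\mu)$ consists of a finite set $Q$ of states, root weights $F\colon Q\to A$, and maps $\mu_k\colon\Sigma_k\to A^{Q^k\times Q}$. Define $h_\mu\colon T_\Sigma\to A^Q$ by

$$h_\mu(\sigma(t_1,\dots,t_k))_q=\sum_{q_1,\dots,q_k\in Q}\mu_k(\sigma)_{q_1\cdots q_k,q}\prod_{i=1}^k h_\mu(t_i)_{q_i}.$$

The recognized series is $S(M)(t)=\sum_qF(q)\,h_\mu(t)_q$. The wta is *deterministic* if for all $\sigma,q_1,\dots,q_k$ at most one $q$ has $\mu_k(\sigma)_{q_1\cdots q_k,q}\neq0$.

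By induction on contexts, for every $c\in C_\Sigma$ there is $y(c)\in A^Q$ such that

$$S(M)(c[t])=\sum_{q\in Q}h_\mu(t)_q\,y(c)_q\qquad\text{for all }t\in T_\Sigma. \tag{2}$$

**Definition 2.** A tree $t$ *reaches* $q$ if $h_\mu(t)_q\neq0$. A wta has *width $k$* if no tree reaches more than $k$ states. A series has width $k$ if some wta of width $k$ recognizes it.

The number of states is unrestricted, and runs may split and merge. The disjoint union of $k$ deterministic wta has width $k$ and recognizes the sum of their series.

*Example 3.* Let $\Sigma_2=\{\sigma\}$ and $\Sigma_0=\{\alpha,\beta\}$. Over the max-plus semifield, consider

$$\psi(t)=\max(|t|_\alpha,|t|_\beta),$$

where $|t|_\alpha$ counts the leaves labelled $\alpha$. This is the sum of two series recognized with one state each.

Combine trees having $m$ leaves $\beta$ and $i$ leaves $\alpha$ with contexts having $j$ leaves $\alpha$ and no leaf $\beta$. We obtain the Hankel submatrix $(\max(i+j,m))_{1\leq i,j\leq m}$. Map its entries injectively into any field and subtract the image of $m$ from each. The result is anti-triangular with nonzero antidiagonal, so the rank before the subtraction was at least $m-1$. Hence no injective encoding of the coefficients makes $\psi$ recognizable over a field. In particular, $\psi$ is not deterministically recognizable, since otherwise $a\mapsto2^a$ would be such an encoding. ∎

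The following elementary fact has no analogue in dimension three. The *slope* of a nonzero $z\in A^2$ is $z_1/z_2$, read as $\infty$ if $z_2=0$.

**Lemma 4 (cf. [7]).** *Let $x,y,z\in A^2$ be nonzero with $\mathrm{slope}(y)\leq\mathrm{slope}(z)\leq\mathrm{slope}(x)$. Then $z\in\langle x,y\rangle$. Consequently, every finite nonempty subset of $A^2$ lies on the line through two of its members.*

*Proof.* Put $a=z_1/x_1$ if $x_1\neq0$. Otherwise $z_1=0$, and we put $a=0$. Then $(ax)_1=z_1$, and $z_1x_2\leq z_2x_1$ gives $(ax)_2\leq z_2$. Symmetrically, there is $b$ with $(by)_2=z_2$ and $(by)_1\leq z_1$. Hence $z=ax+by$. For the last claim, take members of largest and smallest slope, and note that $0$ lies on every line. □

## 4 Learning Algorithm

Fix a series $\psi$ recognized by a wta of width two with $n\geq1$ states, and a probability distribution $P$ on the trees of size at most $s$. The learner is given $\Sigma$, the bounds $n$ and $s$, and numbers $\varepsilon,\delta\in(0,1)$. It has two sources of information.

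1. *Coefficient queries:* it may ask for $\psi(t)$ for any tree $t$.
2. *Random trees:* it may draw trees independently from $P$.

The *error* of a hypothesis $\varphi\colon T_\Sigma\to A$ is $P\{t\mid\varphi(t)\neq\psi(t)\}$. This is the model obtained when equivalence queries are replaced by random tests [2].

For a finite set $C$ of contexts, the *row* of a tree $t$ is $\rho_C(t)=(\psi(c[t]))_{c\in C}$. A list of pairs of trees *covers* $X\subseteq T_\Sigma$ on $C$ if, for every $t\in X$, some listed pair $(g^1,g^2)$ satisfies $\rho_C(t)\in\langle\rho_C(g^1),\rho_C(g^2)\rangle$.

**Lemma 5.** *Let $X\subseteq T_\Sigma$ and $C\subseteq C_\Sigma$ be finite and nonempty. From the rows of $X$ we can compute in polynomial time a list $\mathrm{Cover}(X,C)$ of at most $\lfloor n^2\ln|X|\rfloor+1$ pairs from $X$ that covers $X$ on $C$.*

*Proof.* Divide $X$ into at most $n^2$ groups so that, within each group, all vectors $h_\mu(t)$ vanish outside a common set of at most two states. By Lemma 4, the vectors of a group lie on the line through two of them. By (2), so do the rows. Hence some $n^2$ pairs cover $X$.

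The learner does not know the groups. It therefore repeatedly chooses, using (1), a pair from $X$ that covers the most trees not yet covered. Each choice covers at least a fraction $1/n^2$ of these trees. After $p>n^2\ln|X|$ choices, at most $|X|e^{-p/n^2}<1$ trees remain. □

The computed lines need not correspond to the groups. The next lemma applies to any cover.

**Lemma 6.** *Let $C$ be finite and nonempty, and let a finite set $Z\subseteq A^C$ lie in the union $U$ of $p\geq1$ given lines. We can compute in polynomial time a nonempty set $B\subseteq C$ with $|B|\leq4p^2$ such that, for all $z\in Z$ and $z'\in U$,*

$$z|_B=z'|_B\quad\Longrightarrow\quad z=z'.$$

*Proof.* We choose four coordinates for each ordered pair of lines $L=\langle x,y\rangle$ and $L'=\langle x',y'\rangle$, including the pairs with $L=L'$.

First apply Lemma 4 to the vectors $(x'_c,y'_c)$ with $c\in C$. This gives $c_1,c_2\in C$ and coefficients $\lambda_c,\kappa_c$ such that every $z\in L'$ satisfies

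$$z_c=\lambda_c z_{c_1}+\kappa_c z_{c_2} \tag{3}$$

for all $c\in C$. Say that an arbitrary $z\in A^C$ *passes* $c$ if (3) holds. The vectors that pass $c$ include $0$ and are closed under linear combinations.

Write each nonzero member of $Z\cap L$ as $ax+by$, and list these members in order of the slope of $(a,b)$. By Lemma 4, each entry is a linear combination of any earlier entry and any later entry. Therefore the entries that pass a given $c$ form a consecutive block.

If some block is empty, let $c_3=c_4$ be its coordinate. Otherwise, let $c_3$ be a coordinate whose block starts last, and $c_4$ one whose block ends first. In both cases, a member of $Z\cap L$ that passes $c_3$ and $c_4$ passes every coordinate.

Now let $z\in Z\cap L$ and $z'\in L'$ agree on $c_1,\dots,c_4$. Since $z'$ passes $c_3$ and $c_4$, so does $z$. Hence both satisfy (3) for every $c$, and $z=z'$. Let $B$ consist of all chosen coordinates. □

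We write $\mathrm{Separate}(X,C,\mathcal L)$ for the set $B$ obtained from the rows of $X$ and a cover $\mathcal L$. The bound on its size does not depend on $|C|$. This allows Algorithm 1 to descend from the root without accumulating contexts.

**Algorithm 1** Build a layered observation table

```
Require: a finite nonempty sample S of trees, of maximal height h

1: X ← set of all subtrees of trees in S
2: B_0 ← {□}
3: for j = 0, …, h−1 do
4:     C_j ← { b[σ(t_1,…,t_{i−1},□,t_{i+1},…,t_k)] |
                 b ∈ B_j, σ ∈ Σ_k, 1 ≤ i ≤ k, all t_l ∈ X }
5:     L_j ← Cover(X, C_j)                   {Lemma 5}
6:     B_{j+1} ← Separate(X, C_j, L_j)       {Lemma 6}
7: return (B_0, L_0, B_1, …, L_{h−1}, B_h)
```

**Definition 7.** Let $\mathcal T=(B_0,\mathcal L_0,\dots,B_h)$ be such a table. We define partial maps $v_j\colon T_\Sigma\to A^{B_j}$ for $0\leq j\leq h$. For $\alpha\in\Sigma_0$, let $v_j(\alpha)=\rho_{B_j}(\alpha)$.

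Let $t=\sigma(t_1,\dots,t_k)$ with $k\geq1$, and let $j<h$. For each $i$, take the first pair $(g_i^1,g_i^2)$ in $\mathcal L_j$ for which (1) yields a representation

$$v_{j+1}(t_i)=a_i^1\,\rho_{B_{j+1}}(g_i^1)+a_i^2\,\rho_{B_{j+1}}(g_i^2). \tag{4}$$

If this succeeds for all $i$, put

$$v_j(t)_b=\sum_{e\in\{1,2\}^k}a_1^{e_1}\cdots a_k^{e_k}\cdot\psi\big(b[\sigma(g_1^{e_1},\dots,g_k^{e_k})]\big)\qquad(b\in B_j). \tag{5}$$

The superscripts here are indices. In all other cases $v_j(t)$ is undefined. The hypothesis $\varphi_{\mathcal T}$ maps $t$ to $v_0(t)_\Box$ if this is defined, and to $0$ otherwise.

The coefficients of $\psi$ used in this definition come from a finite list that depends only on $\mathcal T$. We query and store them once, so evaluating $\varphi_{\mathcal T}$ needs no teacher.

**Lemma 8.** *We have $\varphi_{\mathcal T}(t)=\psi(t)$ for every $t\in X$.*

*Proof.* We show by induction on $t\in X$ that $v_j(t)=\rho_{B_j}(t)$ whenever $t$ has height at most $h-j$. For leaves this is the definition.

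Let $t=\sigma(t_1,\dots,t_k)$ with $k\geq1$. By induction, $v_{j+1}(t_i)=\rho_{B_{j+1}}(t_i)$. Since $\mathcal L_j$ covers $X$ on $C_j\supseteq B_{j+1}$, a representation (4) is found. Whichever pair it uses, Lemma 6 gives

$$\psi(c[t_i])=a_i^1\,\psi(c[g_i^1])+a_i^2\,\psi(c[g_i^2])\qquad\text{for all }c\in C_j.$$

Let $b\in B_j$. Apply this identity to $\psi(b[\sigma(t_1,\dots,t_k)])$ for $i=1,\dots,k$ in turn. Every context that occurs belongs to $C_j$, because all trees $t_l$, $g_l^1$ and $g_l^2$ lie in $X$. The result is the right-hand side of (5). Taking $j=0$ proves the lemma. □

**Theorem 9.** *Let $A$ be selective, let the maximal rank be fixed, and let $\psi$ be recognized by an $n$-state wta of width two. There is a sample size*

$$m=\tilde O\big((sn^4+\log(1/\delta))/\varepsilon\big)$$

*with the following property. For every distribution on trees of size at most $s$, Algorithm 1, run on $m$ random trees, yields with probability at least $1-\delta$ a hypothesis of error at most $\varepsilon$. The numbers of coefficient queries and operations are polynomial in $n$, $s$, $|\Sigma|$, $1/\varepsilon$ and $\log(1/\delta)$.*

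The notation $\tilde O$ hides factors polylogarithmic in these parameters.

*Proof.* The running time is treated in Proposition 14. We bound the error.

We have $h<s$ and $|X|\leq ms$, so each cover has at most $p=\lfloor n^2\ln(ms)\rfloor+1$ pairs. A tree in $X$ can be named by a sample index and a preorder position. A context in $B_{j+1}$ can be named by an index into $B_j$, a symbol, an argument position, and at most $r-1$ trees of $X$. Hence the whole table can be named by a bit string of a fixed length

$$D=O\big(sp^2\log(2msp|\Sigma|)\big)=O\big(sn^4\log^3(2msn|\Sigma|)\big).$$

Fix a string of length $D$. It mentions at most $D$ sample indices. Condition on the trees drawn at these indices. Since $\psi$ is fixed, the string now determines at most one hypothesis, and the other sample trees are still independent. If this hypothesis has error greater than $\varepsilon$, it is correct on all of them with probability at most $e^{-\varepsilon(m-D)}$.

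By Lemma 8, the returned hypothesis is correct on the entire sample. Its error therefore exceeds $\varepsilon$ with probability at most $2^De^{-\varepsilon(m-D)}$. This is at most $\delta$ once $m\geq(2D+\ln(1/\delta))/\varepsilon$. As $D$ is polylogarithmic in $m$, a value of the stated order suffices. □

The hypothesis above performs tests and is not a wta. For strings this can be avoided.

**Proposition 10.** *If $r=1$, then the guarantee of Theorem 9 can be achieved, in polynomial time and with a polynomial sample, by a wta over $A$ with at most $2n^2s$ states.*

*Proof.* Let $C$ consist of all contexts $c$ with $c[t]\in S$ for some $t$, and put $U_0=\Sigma_0$. For $0\leq j<s$, obtain $G_j$ from $U_j$ by deleting, as long as possible, a tree whose row on $C$ is a linear combination of the other remaining rows. Then put $U_{j+1}=\{\sigma(g)\mid\sigma\in\Sigma_1,\ g\in G_j\}$.

At most two trees survive from each group in the proof of Lemma 5, so $|G_j|\leq2n^2$. With $\lambda(u,g)=(\rho_C(u):\rho_C(g))$, equation (1) gives

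$$\rho_C(u)=\sum_{g\in G_j}\lambda(u,g)\,\rho_C(g)\qquad(u\in U_j). \tag{6}$$

Take the states $(j,g)$ with $g\in G_j$, and give $(j,g)$ the root weight $\psi(g)$. A leaf $\alpha$ leads to $(0,g)$ with weight $\lambda(\alpha,g)$. A unary symbol $\sigma$ leads from $(j,g)$ to $(j+1,g')$ with weight $\lambda(\sigma(g),g')$. For $c[t]\in S$ with $t$ of height $j$, this wta satisfies

$$\psi(c[t])=\sum_{g\in G_j}h_\mu(t)_{(j,g)}\,\psi(c[g]).$$

For $j=0$ this is (6). For $t=\sigma(t')$, apply the induction hypothesis to $t'$ and $c[\sigma(\Box)]$, and then use (6). Taking $c=\Box$ shows that the wta is correct on $S$.

The wta is determined by the subsets $G_j\subseteq U_j$ and, for each weight $\lambda(u,g)$, a sample context at which the minimum is attained. These data take $O(s|\Sigma|n^4\log(2ms))$ bits, so the error bound follows as in Theorem 9. □

## 5 An example

We run Algorithm 1 on the series of Example 3, using ordinary $\max$ and $+$ in this section. Let $u=\sigma(\alpha,\beta)$ and $S=\{t\}$ with $t=\sigma(\alpha,u)$. The order of children does not affect $\psi$, so it suffices to display half of $C_0$.

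| | $\sigma(\Box,\alpha)$ | $\sigma(\Box,\beta)$ | $\sigma(\Box,u)$ | $\sigma(\Box,t)$ |
|---|---|---|---|---|
| $\alpha$ | 2 | 1 | 2 | 3 |
| $\beta$ | 1 | 2 | 2 | 2 |
| $u$ | 2 | 2 | 2 | 3 |
| $t$ | 3 | 2 | 3 | 4 |

The third row is the maximum of the first two, and the fourth is the first plus $1$. Thus the pair $(\alpha,\beta)$ is a cover, and the first two contexts can serve as $B_1$. The same pair is a cover at the next level, where we can take $B_2=\{\sigma(\sigma(\Box,\alpha),\alpha),\ \sigma(\sigma(\Box,\beta),\beta)\}$.

Consider the unseen tree $\sigma(\sigma(\beta,\alpha),\beta)$. Its children receive the $v_1$-vectors $(2,2)$ and $(1,2)$. In (4) these have the coefficients $(0,0)$ and $(-1,0)$. Equation (5) returns

$$\max(-1+2,\ 0+1,\ -1+1,\ 0+2)=2,$$

which is correct.

On $\sigma(\sigma(\alpha,\alpha),\sigma(\beta,\beta))$, the hypothesis returns $3$ instead of $2$. The children of this tree are more unbalanced than any tree in $X$. Once it joins the sample, the pair $(\sigma(\alpha,\alpha),\sigma(\beta,\beta))$ can take the place of $(\alpha,\beta)$. So a counterexample may merely move the ends of a line, without revealing a new state. This is why Theorem 9 does not give a bound on the number of equivalence queries.

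## 6 Exact Learning Above a Constant

Maletti observes that replacing the zero coefficients of a deterministically recognizable series by a constant can destroy deterministic recognizability [15, Example 6]. We consider the related series

$$\psi=S(M)+\theta,$$

where $M$ is deterministic and $\theta\in A$ is known. The teacher thus hides every coefficient of $S(M)$ that is at most $\theta$. Equivalence queries have the form $S(H)+\theta$ with $H$ deterministic. They are answered by approval or by a tree on which the hypothesis is wrong.

If $t$ reaches the state $q$ of $M$, its *weight* is $h_\mu(t)_q$. We say that $M$ has *no increasing cycle* if no tree is heavier than one of its subtrees that reaches the same state. This holds if $M$ is acyclic. It also holds if all transition weights are at most $1$, as they are for probabilities. We assume that $M$ has no increasing cycle, $n$ states, and $|M|$ nonzero transitions.

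Let $[a]=a$ if $a>\theta$, and $[a]=0$ otherwise. We apply this to vectors componentwise. For $a\leq1$ and all $z$,

$$[a\cdot[z]]=[az]. \tag{7}$$

A coefficient query reveals $f(t)=[S(M)(t)]$, and a hypothesis is correct on $t$ exactly if $[S(H)(t)]=f(t)$. In this section, rows are formed with $f$ instead of $\psi$.

Fix a finite set $C$ of contexts. A tree is *live* if its row is nonzero. We write $t\preceq t'$ if $t$ is live and

$$\rho_C(t)=[a\cdot\rho_C(t')]\quad\text{for some }a\leq1.$$

The *factor* $a$ is unique, because it can be read off at any nonzero entry of $\rho_C(t)$.

**Lemma 11.** *The relation $\preceq$ is a preorder on the live trees. Moreover:*

1. *If $t$ is live and $t'$ reaches the same state with at least the same weight, then $t\preceq t'$.*
2. *If $t\preceq u$ and $t'\preceq u$, then $t$ and $t'$ are comparable.*

*Proof.* Reflexivity is clear, and transitivity follows from (7). For the first item, let $a\leq1$ be the quotient of the two weights and use (2) and (7). For the second, suppose the factors are $a\leq a'$. Then (7) gives $\rho_C(t)=[(a/a')\cdot\rho_C(t')]$. □

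The learner maintains $C$ and a list $R$ of live trees. Let $E$ contain the earliest member of each maximal $\preceq$-class of $R$. By Lemma 11, the members of $E$ reach distinct states. Each is also a heaviest tree of $R$ for its state, since a heavier one would be strictly larger under $\preceq$.

We call $(R,C)$ *closed* if every live $u\in\Sigma(E)$ satisfies $u\preceq e$ for some $e\in E$. In that case we fix such an $e$, denote it by $e_u$, and let $a_u$ be the factor. The deterministic wta $H(R,C)$ has state set $E$ and root weights $f(e)$. For every live $u=\sigma(e_1,\dots,e_k)$, it has a $\sigma$-transition from $e_1\cdots e_k$ to $e_u$ with weight $a_u$.

A context $c$ *exposes* $u\in\Sigma(E)$ if one of the following holds:

- $u$ is not live and $f(c[u])\neq0$;
- $u$ is live and $f(c[u])\neq[a_u\cdot f(c[e_u])]$.

**Algorithm 2** Learn a deterministic wta above θ

```
1: R ← empty list;  C ← {□}
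2: loop
3:     while (R,C) is not closed do
4:         append to R all live u ∈ Σ(E) that have no e ∈ E with u ⪯ e
5:         recompute E
6:     if the teacher approves S(H(R,C)) + θ then return H(R,C)
7:     from the counterexample, find a context c exposing some u ∈ Σ(E)
8:     C ← C ∪ {c}
```

**Lemma 12.** *Each execution of the while loop has at most $n$ rounds. For a counterexample $t$, Line 7 needs $O(\mathrm{size}(t))$ coefficient queries.*

*Proof.* A tree appended in round $i+1$, with $i\geq1$, has a child that was appended in round $i$. Otherwise all its children would already have belonged to $E$ in round $i$, and the tree would have been appended or found dominated then.

A round $n+1$ would therefore give $n+1$ nested trees, appended in successive rounds. Two of them reach the same state. Since there is no increasing cycle, the later one is at most as heavy as the earlier one. By Lemma 11 it was already dominated, a contradiction.

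For Line 7 we use contradiction backtracking, as in [15]. Process the nodes of $t$ bottom-up. At each step the current tree is $c[u]$ with $u\in\Sigma(E)$. If $c$ exposes $u$, we are done. If it does not and $u$ is live, we replace $u$ by $e_u$.

By (7), the current tree $t'$ always satisfies $f(t)=[a\cdot f(t')]$, where $a\leq1$ is the product of the factors used so far. Suppose that no exposing context is found. If we meet a tree $u$ that is not live, then $f(t)=0$ and the hypothesis wta has no run on $t$. Otherwise we end with some $e\in E$, and $f(t)=[a\cdot f(e)]=[S(H(R,C))(t)]$. In neither case is $t$ a counterexample. □

**Theorem 13.** *Let $A$ be selective, let the maximal rank be fixed, and let $M$ be deterministic with no increasing cycle. Given $\theta$ and a minimally adequate teacher for $S(M)+\theta$, Algorithm 2 stops after at most $(n+1)|M|$ counterexamples and polynomially many operations. It returns a deterministic wta $H$ with $S(H)+\theta=S(M)+\theta$, and no deterministic wta with this property has fewer states.*

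*Proof.* For each state $q$ of $M$ that is reached by a member of $R$, let $t_q$ be a heaviest such member. Its weight never decreases during the run. For a transition $\tau$ of $M$ that reads $\sigma$ from $q_1\cdots q_k$, put $u_\tau=\sigma(t_{q_1},\dots,t_{q_k})$ once all these trees exist. The weight of $u_\tau$ never decreases either.

Call $\tau$ *visible* if $u_\tau$ is live. Call $(\tau,q)$ *separated* if $u_\tau$ and $t_q$ are live and incomparable.

Both properties are permanent. For visibility this follows from Lemma 11(1) and the fact that $C$ only grows. For separation, suppose that later versions of $u_\tau$ and $t_q$ are comparable on a later context set. By Lemma 11(1), both earlier versions then lie below a common tree. By Lemma 11(2) they are comparable on the later set. Since they were live on the earlier set, they were comparable there too.

Now let $c$ expose $u\in\Sigma(E)$. Then $u$ reaches a state of $M$; let $\tau$ be the transition at its root. The children of $u$ are heaviest for their states, so $u$ and $u_\tau$ have the same value in every context. The same holds for $e_u$ and $t_q$, where $q$ is the state of $e_u$.

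If $u$ is not live, then adding $c$ makes $\tau$ visible. Suppose that $u$ is live. Then $(\tau,q)$ is not yet separated. After $c$ is added, $u\preceq e_u$ fails, since the old contexts force the factor $a_u$. The relation $e_u\preceq u$ fails as well. On the old contexts its factor would have to be $a_u^{-1}$, so $a_u=1$ and the two rows would be equal, contradicting the choice of $c$. Hence $(\tau,q)$ becomes separated. This bounds the number of counterexamples by $|M|+n|M|$.

The teacher's approval gives correctness. For minimality, note that Lemma 11(1) holds for every deterministic $M'$ with $S(M')+\theta=\psi$, with or without increasing cycles. The members of $E$ are live and pairwise incomparable, so they reach distinct states of $M'$. The running time is bounded in the next proposition. □

## 7 Complexity analysis

As in [15], we count a semifield operation or a query as one step, and trees may share subtrees. The rank $r$ remains fixed.

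**Proposition 14.** *Algorithm 1 and the construction in Proposition 10 run in time polynomial in $n$, $s$, $|\Sigma|$ and the sample size $m$. The hypothesis $\varphi_{\mathcal T}$ can be evaluated in polynomial time. Algorithm 2 runs in time polynomial in $n$, $|\Sigma|$ and the size of the largest counterexample.*

*Proof.* With $p=\lfloor n^2\ln(ms)\rfloor+1$, we have $|B_j|\leq4p^2$ and

$$|C_j|\leq4p^2\,|\Sigma|\,r\,(ms)^{r-1}.$$

Each of the fewer than $s$ levels needs $|X|\cdot|C_j|$ queries, followed by the procedures of Lemmata 5 and 6. Definition 7 stores $O(|\Sigma|p^{r+2})$ coefficients per level. Evaluation treats each node once, trying at most $p$ pairs and forming at most $4p^2$ sums of at most $2^r$ terms. In Proposition 10 we have $|C|\leq ms$ and $|U_j|\leq2n^2|\Sigma|$.

In Algorithm 2, we have $|M|\leq|\Sigma|n^r$ and $|C|\leq(n+1)|M|+1$. Each round appends at most $|\Sigma|n^r$ trees, and each costs one new node. Lemma 12 bounds the number of rounds and the work per counterexample. □

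Theorem 9 also holds in the bit model for integer max-plus weights and rational Viterbi weights, with the bit length of the target's weights as a further parameter. Its queries have size $O(s^2)$ without sharing. Moreover, sums and minima merely select an argument. Every number computed while evaluating $\varphi_{\mathcal T}(t)$ is therefore a product of $O(\mathrm{size}(t))$ stored coefficients and their inverses.

For the lower bound we assume that there are *pseudorandom functions in* NC¹. These are keyed functions $F_\kappa\colon\{0,1\}^\ell\to\{0,1\}$, each computed by a circuit of fan-in two and depth $O(\log\ell)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$, for a random key, from a random function with non-negligible advantage. Such functions exist under the decisional Diffie–Hellman assumption [17].

**Theorem 15.** *Assume that pseudorandom functions in* NC¹ *exist. Let $A$ be the integer max-plus semifield or the rational Viterbi semifield, with weights in binary. Then none of the following classes of series on binary strings is learnable in polynomial time, in the model of Theorem 9 or from a minimally adequate teacher, even with arbitrary hypotheses that can be evaluated in polynomial time:*

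1. *sums of three deterministically recognizable series, two of which are given to the learner;*
2. *series $S(M)+1+S(M')$, where $M$ and $M'$ are acyclic and deterministic, and $M'$ is given to the learner;*
3. *Hadamard (pointwise) products of two series, each a sum of two deterministically recognizable series.*

*Proof.* By Barrington's theorem [5], each $F_\kappa$ is computed by a branching program with five states and $L$ instructions, where $L\geq2$ is polynomial in $\ell$ and independent of the key.

Consider strings $y=y^1\cdots y^L$ made of $L$ blocks of $\ell$ bits. An acyclic deterministic automaton with $O(\ell L)$ states can execute the $i$-th instruction on the $i$-th block. It computes a bit $P_\kappa(y)$ with $P_\kappa(x\cdots x)=F_\kappa(x)$. We call the strings $x\cdots x$ *well-formed*.

Choose $\gamma>1$ in $A$ and nonzero elements $g_{ij}$, for $1\leq i<L$ and $1\leq j\leq\ell$, with the following property: every product $\prod g_{ij}^{e_{ij}}$ with exponents in $\{-1,0,1\}$, not all zero, is at least $\gamma$ or at most $\gamma^{-1}$.

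- In the max-plus semifield, take distinct powers of two for the $g_{ij}$, and let $\gamma$ be the integer one. A nonempty signed sum of distinct powers of two is a nonzero integer.
- In the Viterbi semifield, take the first $(L-1)\ell$ primes. Let $\Pi$ be their product and let $\gamma$ be the rational number $(\Pi+1)/\Pi$. Each product in question is a quotient of two distinct positive integers not exceeding $\Pi$.

All these weights have polynomial bit length. On strings of length $\ell L$, define

$$\eta(y)=\prod_{i,j}g_{ij}^{\,y^i_j-y^{i+1}_j},\qquad \pi(y)=\gamma^{P_\kappa(y)}.$$

Products and quotients of these two series are formed pointwise and are set to $0$ on strings of all other lengths. Each is recognized by an acyclic deterministic wta with $O(\ell L)$ states. For $\eta$, the automaton counts positions and multiplies by $g_{ij}/g_{i-1,j}$ on reading $y^i_j=1$, where $g_{0j}=g_{Lj}=1$. Note that $\eta$ does not depend on the key.

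Put

$$\psi=\eta+\eta^{-1}+\pi.$$

If $y$ has length $\ell L$ but is not well-formed, then $\eta(y)+\eta(y)^{-1}\geq\gamma\geq\pi(y)$. Thus $\psi(y)$ can be computed without the key. If $y=x\cdots x$, then $\eta(y)=1$ and $\psi(y)=\gamma^{F_\kappa(x)}$. Consequently, every coefficient query can be answered with at most one call to an oracle for $F_\kappa$.

Suppose there is a learner for the first class in the model of Theorem 9. Given an oracle, run the learner with $\varepsilon=\delta=1/10$ on uniformly random well-formed strings. Answer its queries as just described, and cut it off at its polynomial time bound. Then draw a new random $x$, evaluate the hypothesis on $x\cdots x$, and check the implied bit against the oracle.

If the oracle is $F_\kappa$, the check succeeds with probability at least $0.81$. If it is a random function, then $x$ has not been queried before, except with negligible probability. The check then succeeds with probability at most $1/2+o(1)$. This contradicts pseudorandomness.

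For a learner with equivalence queries, test each hypothesis on $\ell$ new random well-formed strings. Return a mistake as the counterexample if one occurs. Otherwise stop and use this hypothesis. With the oracle $F_\kappa$, the simulation stops in polynomial time, at the latest when the learner finds the target. The probability that it accepts a hypothesis of error above $1/10$ is at most $\mathrm{poly}(\ell)\cdot0.9^\ell$. The same contradiction follows.

For the second class use $\pi\eta^{-1}+1+\eta^{-2}$, which equals $\psi\eta^{-1}$ on strings of length $\ell L$. For the third use

$$(\eta\pi+\eta^{-1}\pi^{-1})\cdot(\eta\pi^{-1}+\eta^{-1}\pi)=\eta^2+\eta^{-2}+\pi^2+\pi^{-2}=\psi^2.$$

In both cases the coefficient of $x\cdots x$ determines $F_\kappa(x)$ and is determined by it, while all other coefficients can be computed without the key. So the reduction applies unchanged. □

Under the stated assumption, item 1 shows that the width in Theorem 9 is optimal. Item 2 shows that Theorem 13 does not survive one further deterministic summand, even a known one. Item 3 shows that a Hadamard decomposition into learnable factors, of the kind discussed in [8, 15], does not by itself make a series learnable.

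Large weights are essential for the max-plus lower bound in the model of Theorem 9. Suppose that the target has width $k$ and that its finite weights are integers of absolute value at most $W$. Then $h_\mu$ takes at most $(1+n(2sW+1))^k$ values on trees of size at most $s$. This number can replace $n^2$ in Lemma 5, so Algorithm 1 is polynomial for every fixed $k$ if $W$ is given in unary.

Two questions remain open for width two: whether exact learning is possible in polynomial time in general, and whether the hypothesis in Theorem 9 can be a wta when $r\geq2$.
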